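\documentclass{amsart}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psd}[1]{\mathcal{S}^{+}_{#1}}
\newcommand{\sym}[1]{\mathcal{S}_{#1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short proof of the LDP for convolutional networks]{A short proof of the large deviation principle for convolutional Bayesian neural networks}
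\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional covariance matrices of a convolutional neural network with Gaussian weights satisfy a large deviation principle (LDP) as the number of channels diverges. Bassetti, De Palma and Ladelli proved this for all continuous, asymptotically Lipschitz patch extractors. We give a short proof of their theorem, with the same hypotheses and the same rate function. To estimate the probability that the covariances lie near prescribed values, we feed each layer the prescribed value in place of its random input. The layers become independent, Cram\'er's theorem applies to each of them, and the error is controlled by the triangle inequality on a single event. No conditional LDP is needed, and the lower semicontinuity of the rate function comes out as a consequence.
\end{abstract}

\maketitle

\section{Introduction}

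A Convolutional Neural Network (CNN) transforms data indexed by a grid by applying the same local filters at every site. If the filters have independent Gaussian entries, each layer is Gaussian given the preceding ones, and its conditional covariance is an average over the channels of the layer below. The behavior of the network with many channels is therefore governed by a finite chain of random covariance matrices.

The law of large numbers for this chain yields the Gaussian process limit, both for fully connected neural networks (FCNNs), see e.g.\ \cite{Hanin,Lee}, and for CNNs, see \cite{GRA,Novak}. Large deviations were first studied for FCNNs. For finitely many inputs, bounded activations are treated in \cite{MPT} and linearly growing ones in \cite{Vogel}, while \cite{ABH,MPPTT} contain functional results.

For CNNs, Bassetti, De Palma and Ladelli \cite[Theorem 3.3]{BDL} established a large deviation principle (LDP) for the whole chain of covariances. Like the proofs in \cite{MPPTT,MPT,Vogel}, theirs adds one layer at a time by means of Chaganty's conditional LDP \cite{Cha}. Much of the work goes into checking the hypotheses of that result. They concern the dependence of the one-layer LDP, and of its rate function, on the incoming covariance. This dependence is delicate, because the relevant moment generating function need not be finite everywhere and its domain moves with the covariance.

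The purpose of this paper is to give \emph{a direct proof of the theorem of \cite{BDL} from Cram\'er's theorem}. It has three steps.
\begin{enumerate}
\item We write the chain as a composition of independent random maps, and bound the size and the increments of their summands (\textbf{Proposition~\ref{prop:maps}} and \textbf{Lemma~\ref{lem:G}}).
\item On one event, defined by a bound on the mean square of the Gaussian noise, the chain stays in a compact set. On the same event, it is near a given point precisely when a vector of independent empirical means is near that point (\textbf{Lemma~\ref{lem:freeze}}).
\item Cram\'er's theorem gives the probabilities of small balls, and these determine the LDP (\textbf{Theorem~\ref{thm:main}}).
\end{enumerate}
Cram\'er's theorem in finite dimension, on which \cite{BDL} also relies, is the only large deviation result that we use without proof.

Our contribution is step (2), and the other ingredients have clear precedents. The representation in step (1) is the one used in \cite{BDL,MPT}, and Lemma~\ref{lem:G} is a variant of \cite[Lemma 5.6]{BDL}, which belongs to the strategy of \cite{Vogel}. The passage from small balls to an LDP is a textbook argument \cite{DZ}. The general idea of freezing the argument of a random map at the point under study is also classical. It appears in the large deviation theory of small-noise diffusions \cite{Azencott} and of M-estimators \cite{Arcones}. We are not aware of an earlier proof, for CNNs or for FCNNs, that uses it to decouple all the layers at once.

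Section~\ref{sec:setting} describes the model. Section~\ref{sec:main} states the theorem and compares our proof with the earlier ones. Section~\ref{sec:structure} carries out step (1), and Section~\ref{sec:proofs} steps (2) and (3). The Appendix proves the small-ball criterion.

\section{Convolutional Neural Networks: the setting}\label{sec:setting}

We use the model and the notation of \cite{BDL}. There are $L$ hidden layers. For $\ell=0,\dots,L+1$, layer $\ell$ has $C_\ell$ channels and $N_\ell$ spatial sites. For $\ell\le L$, the filters acting on layer $\ell$ are indexed by a finite set $\CM_\ell$ with $M_\ell$ elements, and each site $i=1,\dots,N_{\ell+1}$ has a \emph{patch extractor}
\[
T^{(i,\ell)}=\bigl[T^{(i,\ell)}_m:m\in\CM_\ell\bigr]:\R^{N_\ell}\to\R^{M_\ell},
\]
which encodes activation, pooling, padding and stride. Given an input $\bx=[x_{c,i}]\in\R^{C_0\times N_0}$, put $h^{(0)}_{c,i}(\bx)=x_{c,i}$ and
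\begin{equation}\label{eq:net}
h^{(\ell+1)}_{c,i}(\bx)=\frac{1}{\sqrt{M_\ell C_\ell}}\sum_{c'=1}^{C_\ell}\sum_{m\in\CM_\ell}W^{(\ell)}_{m,c',c}\,T^{(i,\ell)}_m\bigl(h^{(\ell)}_{c',:}(\bx)\bigr),\qquad \ell=0,\dots,L.
\end{equation}
Here a colon marks an index that runs over all its values. For instance, hidden layers with $N_\ell=M_\ell=1$ and $T^{(1,\ell)}=\sigma$ are fully connected layers with activation $\sigma$.

\subsection{Conditional Gaussian structure}

\begin{assumption}[Gaussian prior]\label{A:prior}
The weights are independent, and $W^{(\ell)}_{m,c',c}\sim\CN(0,\lambda_\ell^{-1})$ for constants $\lambda_\ell>0$.
\end{assumption}

Let $\sym{D}$ be the space of symmetric $D\times D$ matrices, with inner product $\tr(Q^\top Q')$, and let $\psd{D}$ be the closed cone of positive semidefinite ones. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the Frobenius norm of a matrix.

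Fix inputs $\bx_1,\dots,\bx_P$ and put $D_\ell=N_\ell P$. The coordinates of $\R^{D_\ell}$ are labeled by pairs $(i,\mu)$, so channel $c$ of layer $\ell$ is a vector $H^{(\ell)}_c=[h^{(\ell)}_{c,i}(\bx_\mu)]_{i,\mu}\in\R^{D_\ell}$. For $\ell=0,\dots,L$, define $G^{(\ell)}:\R^{D_\ell}\to\psd{D_{\ell+1}}$ by
\begin{equation}\label{eq:G}
\bigl[G^{(\ell)}(z)\bigr]_{i,\mu;j,\nu}=\frac{1}{\lambda_\ell M_\ell}\sum_{m\in\CM_\ell}T^{(i,\ell)}_m(z_{:,\mu})\,T^{(j,\ell)}_m(z_{:,\nu}).
\end{equation}
The \emph{covariance tensors}, viewed as matrices, are
\[
\bK^{(\ell+1,C_\ell)}=\frac1{C_\ell}\sum_{c=1}^{C_\ell}G^{(\ell)}\bigl(H^{(\ell)}_c\bigr)\in\psd{D_{\ell+1}}.
\]
The first one is deterministic and is denoted by $\bK^{(1)}$. (Its formula is printed in \cite{BDL} with the mask $\CM_1$, whereas \eqref{eq:net} gives $\CM_0$. Our argument works for any fixed $\bK^{(1)}\in\psd{D_1}$.) Let $\CF^\ell$ be the $\sigma$-field generated by layers $0,\dots,\ell$.

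\begin{proposition}\label{prop:gauss}
Let Assumption~\ref{A:prior} hold and let $0\le\ell\le L$. Given $\CF^\ell$, the vectors $H^{(\ell+1)}_c$, $c=1,\dots,C_{\ell+1}$, are independent with law $\CN(\mathbf 0,\bK^{(\ell+1,C_\ell)})$.
\end{proposition}

\begin{proof}
By \eqref{eq:net}, $H^{(\ell+1)}_c=UW_c$, where $W_c=[W^{(\ell)}_{m,c',c}]_{m,c'}$ and $U$ is an $\CF^\ell$-measurable matrix that does not depend on $c$. The $W_c$ are i.i.d.\ $\CN(\mathbf 0,\lambda_\ell^{-1}\mathbf I)$ and independent of $\CF^\ell$, and \eqref{eq:G} gives $\lambda_\ell^{-1}UU^\top=\bK^{(\ell+1,C_\ell)}$.
\end{proof}

\section{Main result}\label{sec:main}

Assumption~\ref{A:prior} and the next two assumptions are conditions (A1), (A2) and (A4) of \cite{BDL}.

\begin{assumption}[Infinite channels limit]\label{A:channels}
For $\ell=1,\dots,L$ one has $C_\ell=C_\ell(n)$ with $C_\ell(n)/n\to\alpha_\ell\in(0,\infty)$. The inputs and all other parameters do not depend on $n$.
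\end{assumption}

\begin{assumption}[Asymptotic Lipschitz condition]\label{A:lip}
Each $T^{(i,\ell)}_m$ is continuous and satisfies
\[
|T^{(i,\ell)}_m(z)-T^{(i,\ell)}_m(z')|\le L_T\|z-z'\|+\rho_T(z)+\rho_T(z'),\qquad z,z'\in\R^{N_\ell},
\]
where $L_T$ is a constant, $\rho_T$ is locally bounded, and $\rho_T(z)/\|z\|\to0$ as $\|z\|\to\infty$.
\end{assumption}

We write $\bK^{(\ell+1,n)}$ for $\bK^{(\ell+1,C_\ell(n))}$ and set
\[
\bK_n=\bigl(\bK^{(2,n)},\dots,\bK^{(L+1,n)}\bigr)\in\XX:=\psd{D_2}\times\dots\times\psd{D_{L+1}}.
\]
The distance on $\XX$ is the maximum of the distances between corresponding components. In any metric space, $B(x,\delta)$ is the open ball with center $x$ and radius $\delta$.

\subsection{Large deviations for the covariance tensor}

Random elements $X_n$ of a metric space satisfy an LDP with speed $n$ and rate function $I$ if $I$ is lower semicontinuous, takes values in $[0,\infty]$, and
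\[
\liminf_{n}\frac1n\log\PP\{X_n\in O\}\ge-\inf_O I,\qquad
\limsup_{n}\frac1n\log\PP\{X_n\in\Gamma\}\le-\inf_\Gamma I
\]
for all open $O$ and closed $\Gamma$. One calls $I$ \emph{good} if $\{I\le a\}$ is compact for every $a\in\R$. The sequence is \emph{exponentially tight} if for every $a\in\R$ there is a compact set $S$ with $\limsup_n\frac1n\log\PP\{X_n\notin S\}<-a$.

For $\ell=1,\dots,L$, $Q\in\psd{D_\ell}$ and $Q'\in\sym{D_{\ell+1}}$, let
\begin{equation}\label{eq:Iell}
I_\ell(Q'\mid Q)=\sup_{Q_0\in\sym{D_{\ell+1}}}\Bigl\{\tr(Q_0^\top Q')-\log\int_{\R^{D_\ell}}e^{\tr(Q_0^\top G^{(\ell)}(z))}\,\CN(dz\mid\mathbf 0,Q)\Bigr\}.
\end{equation}

\begin{theorem}[LDP in CNNs; Theorem 3.3 of \cite{BDL}]\label{thm:main}
Under Assumptions~\ref{A:prior}, \ref{A:channels} and~\ref{A:lip}, the sequence $(\bK_n)_{n\ge1}$ satisfies an LDP on $\XX$ with speed $n$ and good rate function
\[
I(Q_2,\dots,Q_{L+1})=\sum_{\ell=1}^L\alpha_\ell\,I_\ell(Q_{\ell+1}\mid Q_\ell),\qquad\text{where }Q_1:=\bK^{(1)}.
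\]
\end{theorem}

\subsection{Comparison with earlier proofs}

Besides Cram\'er's theorem and deterministic bounds on $G^{(\ell)}$, the proof in \cite{BDL} has four parts.
\begin{itemize}
\item An LDP for one layer whose incoming covariance varies with $n$, obtained by exponential equivalence \cite[Lemma 5.9]{BDL}.
\item Joint lower semicontinuity of $I_\ell(\cdot\mid\cdot)$, obtained from continuity of the moment generating function inside its domain and a convexity argument at the boundary \cite[Lemmas 5.7 and 5.8]{BDL}.
\item Exponential tightness, obtained from conditional tail bounds that are uniform on compact sets \cite[Lemma 5.11 and Proposition 5.12]{BDL}.
\item An induction that applies Chaganty's theorem at each layer \cite[Proposition 5.13]{BDL}.
\end{itemize}
For FCNNs with finitely many inputs, the proofs in \cite{MPPTT,Vogel} also combine Chaganty's theorem, exponential equivalence and joint lower semicontinuity. In \cite{MPPTT} the last of these is obtained by epi-convergence.

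The first two parts have no counterpart here, since we only consider moment generating functions at fixed covariances and only need their finiteness near the origin. The third becomes one $\chi^2$ tail bound. The fourth is replaced by Lemma~\ref{lem:freeze}, which is a triangle inequality, and the covering argument of Lemma~\ref{lem:balls}.

\section{The covariance structure as a composition of random maps}\label{sec:structure}

From now on Assumptions~\ref{A:prior}--\ref{A:lip} hold and $\ell$ ranges over $1,\dots,L$. Take independent vectors $Z^{(\ell)}_c\sim\CN(\mathbf 0,\mathbf I_{D_\ell})$, $c\ge1$, and define independent random maps $F_{1,n},\dots,F_{L,n}$ by
\[
F_{\ell,n}:\psd{D_\ell}\to\psd{D_{\ell+1}},\qquad
F_{\ell,n}(Q)=\frac{1}{C_\ell(n)}\sum_{c=1}^{C_\ell(n)}G^{(\ell)}\bigl(\sqrt Q\,Z^{(\ell)}_c\bigr).
\]
The square root is continuous on the whole cone, singular matrices included. Indeed, if $Q_k\to Q$, then $(\sqrt{Q_k})_k$ is bounded, and each of its limit points is the unique positive semidefinite square root of $Q$.

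\begin{proposition}\label{prop:maps}
For each $n$, the covariance tensors have the same joint law as the solution of
\begin{equation}\label{eq:rec}
\bK^{(1,n)}=\bK^{(1)},\qquad \bK^{(\ell+1,n)}=F_{\ell,n}\bigl(\bK^{(\ell,n)}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
In the network, $\bK^{(1,n)},\dots,\bK^{(\ell,n)}$ are $\CF^{\ell-1}$-measurable. By Proposition~\ref{prop:gauss}, the law of $\bK^{(\ell+1,n)}$ given $\CF^{\ell-1}$ is the law of $F_{\ell,n}(Q)$, evaluated at $Q=\bK^{(\ell,n)}$. As the maps are independent, \eqref{eq:rec} defines a Markov chain with these same transition laws and the same starting point.
\end{proof}

We may thus take \eqref{eq:rec} as the definition of $\bK_n$. The next lemma contains the two estimates that we need from Assumption~\ref{A:lip}.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(a)] There is $A<\infty$ such that, for all $\ell$, $Q\in\psd{D_\ell}$ and $z\in\R^{D_\ell}$,
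\[
\|G^{(\ell)}(\sqrt Q\,z)\|\le A(1+\|Q\|)(1+\|z\|^2).
\]
\item[(b)] For all $\ell$ and $Q\in\psd{D_\ell}$, the nondecreasing function
\[
\omega_{\ell,Q}(r)=\sup_{Q'\in\psd{D_\ell}:\,\|Q'-Q\|\le r}\ \sup_{z\in\R^{D_\ell}}\frac{\|G^{(\ell)}(\sqrt{Q'}\,z)-G^{(\ell)}(\sqrt Q\,z)\|}{1+\|z\|^2},\qquad r\ge0,
\]
is finite and tends to $0$ as $r\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:G}, each entry of $G^{(\ell)}$ is a finite linear combination of products of two functions of the form $t(u)=T^{(i,\ell)}_m(u_{:,\mu})$. For every $\eta>0$ there is $c_\eta<\infty$ with $\rho_T\le\eta\|\cdot\|+c_\eta$, so each such $t$ satisfies
\begin{equation}\label{eq:t}
|t(u)-t(v)|\le L_T\|u-v\|+\eta(\|u\|+\|v\|)+2c_\eta .
\end{equation}
Taking $v=0$ and $\eta=1$ shows that $t$ grows at most linearly. Hence $\|G^{(\ell)}(u)\|\le A(1+\|u\|^2)$ for some $A$. Since $\|\sqrt Qz\|^2\le\|Q\|\|z\|^2$, this gives (a) and the finiteness in (b).

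Suppose that $\omega_{\ell,Q}(r)$ does not tend to $0$. Then there are $Q_k\to Q$ and $z_k$ along which the quotient in (b) stays above a positive constant. Put $u_k=\sqrt{Q_k}z_k$ and $v_k=\sqrt Qz_k$. Passing to a subsequence, we may assume that either $z_k$ converges or $\|z_k\|\to\infty$.

In the first case $u_k$ and $v_k$ have the same limit, so the quotient tends to $0$ by continuity of $G^{(\ell)}$. In the second case $u_k$ and $v_k$ are $O(\|z_k\|)$, and $u_k-v_k=o(\|z_k\|)$. Since $\eta$ in \eqref{eq:t} is arbitrary, $t(u_k)-t(v_k)=o(\|z_k\|)$, while $t(u_k)$ and $t(v_k)$ are $O(\|z_k\|)$. The values of a product of two such functions at $u_k$ and $v_k$ thus differ by $o(\|z_k\|^2)$, and again the quotient tends to $0$. Both cases give a contradiction.
\end{proof}

\begin{remark}
In \cite[Lemma 5.6]{BDL} the same increment is bounded by $\bar C_\eta+\eta\|z\|^2$. The constant $\bar C_\eta$ need not be small, and it is later handled by dominated convergence. Part (b) makes both terms small, so the estimate can be used for each realization of the noise.
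\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Two classical facts}

\begin{theorem}[Cram\'er; Corollary 6.1.6 of \cite{DZ}]\label{thm:cramer}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ in a finite-dimensional Euclidean space $V$, with $\E[e^{s\|\xi_1\|}]<\infty$ for some $s>0$. Then the means $(\xi_1+\dots+\xi_k)/k$ satisfy an LDP on $V$ with speed $k$ and rate function $x\mapsto\sup_{\theta\in V}\{\langle\theta,x\rangle-\log\E[e^{\langle\theta,\xi_1\rangle}]\}$.
\end{theorem}

The second fact combines Theorem 4.1.11 and Lemma 1.2.18 of \cite{DZ}. Its short proof is in Appendix~\ref{app}. No regularity of $I$ is assumed.

\begin{lemma}[Small-ball criterion]\label{lem:balls}
Let $(X_n)_n$ be an exponentially tight sequence in a metric space, and let $I$ be a function on that space with values in $[0,\infty]$. Suppose that, for every point $x$ and every $\eps>0$,
\begin{equation}\label{eq:balls}
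\inf_{\delta>0}\limsup_n\frac1n\log\PP\{X_n\in B(x,\delta)\}\le-I(x)\le\liminf_n\frac1n\log\PP\{X_n\in B(x,\eps)\}.
\end{equation}
Then $(X_n)_n$ satisfies an LDP with speed $n$ and good rate function $I$.
\end{lemma}

\subsection{Exponential tightness}\label{sec:tight}

For $R>0$ consider the event
\[
E_{n,R}=\Bigl\{\frac1{C_\ell(n)}\sum_{c=1}^{C_\ell(n)}\bigl(1+\|Z^{(\ell)}_c\|^2\bigr)\le R\ \text{ for all }\ell=1,\dots,L\Bigr\}.
\]
Since $\E[\exp(\|Z^{(\ell)}_c\|^2/4)]=2^{D_\ell/2}$, Markov's inequality bounds the probability of its complement by $\sum_{\ell}(2^{D_\ell/2}e^{(1-R)/4})^{C_\ell(n)}$. By Assumption~\ref{A:channels},
\begin{equation}\label{eq:gamma}
\gamma(R):=\limsup_n\frac1n\log\PP(E_{n,R}^{\mathsf c})\longrightarrow-\infty\qquad\text{as }R\to\infty.
\end{equation}
Averaging the bounds of Lemma~\ref{lem:G} over the channels, we find that on $E_{n,R}$
\begin{equation}\label{eq:path}
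\|F_{\ell,n}(Q)\|\le AR(1+\|Q\|),\qquad
\|F_{\ell,n}(Q')-F_{\ell,n}(Q)\|\le R\,\omega_{\ell,Q}(\|Q'-Q\|).
\end{equation}
These inequalities hold for all $Q,Q'\in\psd{D_\ell}$ simultaneously, so they also apply to random arguments.

Put $b_1=\|\bK^{(1)}\|$ and $b_{\ell+1}=AR(1+b_\ell)$. By \eqref{eq:rec} and the first inequality in \eqref{eq:path}, on $E_{n,R}$ we have $\|\bK^{(\ell+1,n)}\|\le b_{\ell+1}$ for all $\ell$. These bounds define a compact subset of $\XX$ that does not depend on $n$. By \eqref{eq:gamma}, $(\bK_n)_n$ is exponentially tight.

\subsection{Freezing the input of each layer}

Fix $\bQ=(Q_2,\dots,Q_{L+1})\in\XX$, put $Q_1=\bK^{(1)}$, and set
\[
\bY_n=\bigl(F_{1,n}(Q_1),\dots,F_{L,n}(Q_L)\bigr)\in\XX.
\]
The components of $\bY_n$ are independent, and each is a mean of i.i.d.\ matrices. In general $\bY_n$ and $\bK_n$ are far apart, but we only need to compare them near $\bQ$.

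\begin{lemma}\label{lem:freeze}
For all $R,\eps>0$ there is a deterministic $\delta>0$ such that, for every $n$, the following holds on $E_{n,R}$: if one of $\bK_n$ and $\bY_n$ lies in $B(\bQ,\delta)$, then both lie in $B(\bQ,\eps)$.
\end{lemma}

\begin{proof}
Put $r_1=0$ and $r_{\ell+1}=\delta+R\,\omega_{\ell,Q_\ell}(r_\ell)$. By Lemma~\ref{lem:G}(b) and induction, each of $r_2,\dots,r_{L+1}$ tends to $0$ with $\delta$. Choose $\delta$ so that all of them are less than $\eps$.

Suppose that $E_{n,R}$ occurs and that one of $\bK_n,\bY_n$ lies in $B(\bQ,\delta)$. Assume $\|\bK^{(\ell,n)}-Q_\ell\|\le r_\ell$, which is true for $\ell=1$. By \eqref{eq:path}, the matrices $\bK^{(\ell+1,n)}=F_{\ell,n}(\bK^{(\ell,n)})$ and $F_{\ell,n}(Q_\ell)$ are within $R\,\omega_{\ell,Q_\ell}(r_\ell)$ of each other. One of them is within $\delta$ of $Q_{\ell+1}$, so both are within $r_{\ell+1}$ of $Q_{\ell+1}$. The claim follows by induction on $\ell$.
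\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:balls} and Section~\ref{sec:tight}, it remains to verify \eqref{eq:balls} for $\bK_n$ at the arbitrary point $\bQ$ fixed above.

We start with $\bY_n$. By independence, for every $\eps>0$,
\[
\PP\{\bY_n\in B(\bQ,\eps)\}=\prod_{\ell=1}^L\PP\bigl\{\|F_{\ell,n}(Q_\ell)-Q_{\ell+1}\|<\eps\bigr\}.
\]
By Lemma~\ref{lem:G}(a), the i.i.d.\ matrices $G^{(\ell)}(\sqrt{Q_\ell}Z^{(\ell)}_c)$, $c\ge1$, satisfy the hypothesis of Theorem~\ref{thm:cramer} in $V=\sym{D_{\ell+1}}$. By \eqref{eq:Iell}, their rate function is $I_\ell(\cdot\mid Q_\ell)$. In each factor we use the lower bound for the open ball and the upper bound for the closed ball, along $k=C_\ell(n)$. Since $C_\ell(n)/n\to\alpha_\ell$, we get
\begin{equation}\label{eq:Y}
-I(\bQ)\le\liminf_n\frac1n\log\PP\{\bY_n\in B(\bQ,\eps)\}\le\limsup_n\frac1n\log\PP\{\bY_n\in B(\bQ,\eps)\}\le-J_\eps
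\end{equation}
for every $\eps>0$, where
\[
J_\eps=\sum_{\ell=1}^L\alpha_\ell\inf\bigl\{I_\ell(Q'\mid Q_\ell):Q'\in\sym{D_{\ell+1}},\ \|Q'-Q_{\ell+1}\|\le\eps\bigr\}.
\]
With $Q_\ell$ fixed, $I_\ell(\cdot\mid Q_\ell)$ is a supremum of affine functions, hence lower semicontinuous. Therefore $J_\eps\to I(\bQ)$ in $[0,\infty]$ as $\eps\to0$.

Now take $R,\eps>0$ and let $\delta$ be given by Lemma~\ref{lem:freeze}. Then, for every $n$,
\begin{align*}
\PP\{\bK_n\in B(\bQ,\delta)\}&\le\PP\{\bY_n\in B(\bQ,\eps)\}+\PP(E_{n,R}^{\mathsf c}),\\
\PP\{\bY_n\in B(\bQ,\delta)\}&\le\PP\{\bK_n\in B(\bQ,\eps)\}+\PP(E_{n,R}^{\mathsf c}).
\end{align*}
Bound each sum by twice its larger term. Using \eqref{eq:Y}, with radius $\eps$ in the first line and radius $\delta$ in the second, we obtain
\begin{gather*}
\inf_{\delta'>0}\limsup_n\frac1n\log\PP\{\bK_n\in B(\bQ,\delta')\}\le\max\{-J_\eps,\ \gamma(R)\},\\
-I(\bQ)\le\max\Bigl\{\liminf_n\frac1n\log\PP\{\bK_n\in B(\bQ,\eps)\},\ \gamma(R)\Bigr\}.
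\end{gather*}
Neither inequality involves $\delta$. Let $R\to\infty$ in both, using \eqref{eq:gamma}, and then let $\eps\to0$ in the first. This gives \eqref{eq:balls} and proves the theorem. \qed

\begin{remark}[More general layers]
Section~\ref{sec:proofs} applies to any continuous maps $G^{(\ell)}:\R^{D_\ell}\to\psd{D_{\ell+1}}$ for which Lemma~\ref{lem:G} holds. In particular, it covers the general covariance structure of \cite[Proposition 5.13]{BDL}, where one assumes continuity and, for every $\eta>0$,
\[
\|G^{(\ell)}(u)-G^{(\ell)}(v)\|\le C_\eta\bigl[1+\|u-v\|(\|u\|+\|v\|)\bigr]+\eta(\|u\|^2+\|v\|^2).
\]
Indeed, $v=0$ gives Lemma~\ref{lem:G}(a). In the second case of the proof of (b), the inequality gives $G^{(\ell)}(u_k)-G^{(\ell)}(v_k)=o(\|z_k\|^2)$ directly.
\end{remark}

\section{Conclusions}

We have derived the LDP of \cite{BDL} for the covariance tensors of a Gaussian CNN, under its original hypotheses, from Cram\'er's theorem, a $\chi^2$ tail bound and one continuity estimate. The proof also explains the form of the rate function. Near a prescribed sequence of covariances, the layers behave on the exponential scale like independent empirical means, so their Cram\'er rates add. Singular covariances need no separate treatment, and fully connected networks with finitely many inputs are included whenever the activation satisfies Assumption~\ref{A:lip}.

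\appendix

\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:balls}]
An open set contains a ball around each of its points, so the second inequality in \eqref{eq:balls} gives the lower bound for open sets.

For $a\in\R$, call a Borel set $U$ \emph{$a$-small} if $\limsup_n\frac1n\log\PP\{X_n\in U\}<-a$. Finite unions of $a$-small sets are $a$-small. By the lower bound, $I>a$ on every $a$-small open set. Conversely, by the first inequality in \eqref{eq:balls}, every $x$ with $I(x)>a$ is the center of an $a$-small open ball. Hence $\{I>a\}$ is open. By exponential tightness, some compact set $S_a$ has an $a$-small complement. Then $\{I\le a\}$ is a closed subset of $S_a$, so $I$ is a good rate function.

Finally, let $\Gamma$ be closed and let $a<\inf_\Gamma I$. Finitely many $a$-small balls cover the compact set $\Gamma\cap S_a$. Together with the complement of $S_a$ they cover $\Gamma$, which is therefore $a$-small. Letting $a$ increase to $\inf_\Gamma I$ gives the upper bound.
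\end{proof}

\begin{thebibliography}{99}

\bibitem{ABH}
L.~Andreis, F.~Bassetti, and C.~Hirsch.
\newblock LDP for the covariance process in fully connected neural networks.
\newblock arXiv preprint, 2025.

\bibitem{Arcones}
M.~A. Arcones.
\newblock Large deviations for M-estimators.
\newblock {\em Ann. Inst. Statist. Math.}, 58:21--52, 2006.

\bibitem{Azencott}
R.~Azencott.
\newblock Grandes d\'eviations et applications.
\newblock In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour VIII--1978}, Lecture Notes in Math. 774. Springer, 1980.

\bibitem{BDL}
F.~Bassetti, V.~De~Palma, and L.~Ladelli.
\newblock Large deviation principles for convolutional Bayesian neural networks.
\newblock arXiv:2603.06023, 2026.

\bibitem{Cha}
N.~R. Chaganty.
\newblock Large deviations for joint distributions and statistical applications.
\newblock {\em Sankhy\=a Ser. A}, 59:147--166, 1997.

\bibitem{DZ}
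A.~Dembo and O.~Zeitouni.
\newblock {\em Large Deviations Techniques and Applications}.
\newblock Springer, second edition, 1998.

\bibitem{GRA}
A.~Garriga-Alonso, C.~E. Rasmussen, and L.~Aitchison.
\newblock Deep convolutional networks as shallow Gaussian processes.
\newblock In {\em International Conference on Learning Representations}, 2019.

\bibitem{Hanin}
B.~Hanin.
\newblock Random neural networks in the infinite width limit as Gaussian processes.
\newblock {\em Ann. Appl. Probab.}, 33:4798--4819, 2023.

\bibitem{Lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
\newblock Deep neural networks as Gaussian processes.
\newblock In {\em International Conference on Learning Representations}, 2018.

\bibitem{MPPTT}
C.~Macci, B.~Pacchiarotti, K.~Papagiannouli, G.~L. Torrisi, and D.~Trevisan.
\newblock Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations.
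\newblock arXiv:2601.18276, 2026.

\bibitem{MPT}
C.~Macci, B.~Pacchiarotti, and G.~L. Torrisi.
\newblock Large and moderate deviations for Gaussian neural networks.
\newblock arXiv preprint, 2024.

\bibitem{Novak}
R.~Novak, L.~Xiao, J.~Lee, Y.~Bahri, G.~Yang, J.~Hron, D.~A. Abolafia, J.~Pennington, and J.~Sohl-Dickstein.
\newblock Bayesian deep convolutional networks with many channels are Gaussian processes.
\newblock In {\em International Conference on Learning Representations}, 2019.

\bibitem{Vogel}
Q.~Vogel.
\newblock Large deviations of Gaussian neural networks with ReLU activation.
\newblock arXiv:2405.16958, 2024; revised 2025.

\end{thebibliography}

\end{document}
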